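# The Price of Privacy for Every Feedback Model and Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender wants to cluster $N$ items. Each user has met only a few of them and will speak only under local differential privacy. How many users are needed, and how does this depend on the number of rounds of questions? We answer this, up to polylogarithmic factors, for every model in which a user's feedback on a bounded number of items depends on the clusters of those items.

The answer is given by a recursion on $L\times L$ matrices, where $L$ is the number of clusters. We prove that no private protocol, even a fully interactive one, learns faster than this recursion. We also give one polynomial-time protocol, *FourierSense*, which keeps pace with it using one bit per user and no knowledge of the model. FourierSense is therefore near-optimal for all models and all numbers of rounds at once.

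For a fixed model and $r$ rounds, the sample-complexity is a rational power of $N$, which we compute. The exponent is $2$ exactly when $r$ steps of colour refinement separate the clusters. Otherwise it is at least $2+1/r$, with equality in the bipartite blockmodel. We also find the exponent under polynomially many rounds, and show that privacy can be polynomially more expensive than a one-bit communication constraint.

## 1 Introduction

An untrusted recommender faces two obstacles. Its users randomize whatever they say, and each of them knows very little to begin with. Banerjee, Hegde and Massoulié [BHM] showed that the two compound. If each user rates a bounded number of $N$ items, then about $N$ users suffice to cluster the items without privacy, but non-adaptive learning under local differential privacy (local-DP) needs about $N^2$. Their MaxSense algorithm attains this rate in the bipartite stochastic blockmodel, under a separability condition. They asked what happens without that condition, what adaptive queries can achieve, and whether one-bit sketches and matching lower bounds extend to more general models.

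A general answer has to deal with two features of the problem.

1. Feedback is *relational*. A rating, a comparison or a purchase may say nothing about an item until something is known about the other items the user has met.
2. Knowledge is *partial*. After one round, the recommender may know one attribute of the items exactly, a second with correlation $N^{-1/3}$, and a third not at all. The next round can use all of this, including nonlinear combinations of weakly known attributes.

We show that an $L\times L$ matrix captures everything about this partial knowledge that any protocol can use, and we determine how the matrix evolves.

### 1.1 Our Results

Each item belongs to one of $L$ clusters. A user holds $w$ random items and a response whose law is an arbitrary function $P$ of their clusters. This covers blockmodel ratings, rankings, baskets of items and planted constraint satisfaction. The function $P$ may depend on $N$.

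**Informal Theorem 1 (Theorem 9).** *Suppose some $r$-round $\epsilon$-local-DP protocol with $U$ users clusters all but a small fraction of the items. It may know $P$, query users repeatedly and use unlimited computation. Then FourierSense clusters every item, with $U\operatorname{polylog}N$ users and $\min\{r,O(\log N)\}$ rounds.*

Both sides of this comparison are governed by the recursion (3) below. For a fixed model we solve the recursion.

**Informal Theorem 2 (Theorem 10, Corollary 11).** *For fixed $P$ and $r$, the sample-complexity is $\widetilde\Theta(N^{2+\sigma_r}/\epsilon^2)$ for an explicit rational $\sigma_r$. Let $d$ be the number of steps of colour refinement needed to separate the clusters. Then $\sigma_r=0$ for $r\ge d$, and $\sigma_r\ge1/r$ for $r<d$. In the bipartite blockmodel with $w\ge2$, the last inequality is an equality.*

The separability condition of [BHM] is the case $d=1$. It is the first level of an infinite hierarchy, since every value of $d$ occurs in some blockmodel.

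**Informal Theorem 3 (Corollary 12, Theorem 13).** *With polynomially many rounds, the exponent is $\max\{2,k_*\}$ for an explicit integer $k_*\le w$. With two clusters and $k_*=k\ge2$, the exponent for $r$ rounds is*
$$k+\frac1{1+(k-1)+\dots+(k-1)^{r-1}} .$$

A theme of [BHM] is that local-DP behaves like a limit of one bit per user. This can fail once there is interaction. Proposition 14 gives a model in which two private rounds need $\widetilde\Theta(N^{14/5})$ users, while two rounds of non-private bits need only $\widetilde O(N^{8/3})$.

Throughout, $w$, $L$ and the number of possible responses are constants, and $\epsilon\le1$. Unlike [BHM], we do not track a growing $w$.

**Techniques:** The lower bound is an induction with two steps. If the queries so far are weakly correlated with the true clustering, then changing one item's cluster changes the likelihood of the transcript only slightly, by an amount that depends on the direction of the change. Conversely, this stability forces the next queries to be weakly correlated with the clustering. We measure both effects in one norm, which is submultiplicative and so controls all nonlinear combinations of attributes. A soft truncation keeps failure probabilities from compounding over rounds. The algorithm attains the same norm by taking random Fourier features of its past measurements.

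### 1.2 Related Work

**Private recommender systems:** The closest work is [BHM]. It proves a non-adaptive lower bound $\Omega(N^2/w)$ for $w=o(N^{1/3})$, and an adaptive bound $\Omega(N\log N)$ for $w=1$. The latter bounds what a query can reveal in terms of what is already known, and our induction follows that plan.

**Interactive local-DP:** The Assouad and Fisher-information methods of [DJW, DR, BCO, ACSTa] apply to interactive protocols. They take the worst case over each query, which here yields bounds of order $N^2$ whatever the number of rounds. Interaction is known to help for particular problems, including masked parity [KLNRS], pointer chasing [JMR], convex optimization [DF] and sparse mean estimation [ACSTb]. In general, one extra round, or the right to query a user repeatedly, can save an exponential factor [JMR].

**Planted problems:** Feldman, Perkins and Vempala [FPV] prove that Boolean planted satisfiability of distribution complexity $k$ needs $\Omega((N/\log N)^k)$ adaptive one-bit queries, and they give algorithms based on power iteration. The lower bound in our Theorem 13 is essentially theirs for those models and sequential protocols. Their bound does not depend on the number of rounds. Dudeja and Hsu [DH] prove related communication bounds for tensor PCA. Our parameter $k_*$ is analogous to the leap complexity of [ABM].

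**Optimality of iterative methods:** Overlap recursions give lower bounds for matrix-vector queries [SER], and state evolution bounds the error of general first-order methods [CMW]. Our recursion plays the same role for arbitrary private protocols.

**Tools:** The principle that a stable transcript cannot produce an overfitted query comes from adaptive data analysis [DFHPRR]. Random Fourier features are due to [RR], and our one-bit sign sketch is of the kind used in [BS]. Lemma 1 is a form of Turán's inequality for exponential sums (see [Naz]).

## 2 Preliminaries

### 2.1 The Feedback Model

Fix $L\ge2$, $M\ge1$, $w\ge1$ and a distribution $\beta$ on $[L]$ with smallest entry $\beta_{\min}>0$. The clusters $Z_1,\dots,Z_N$ are i.i.d. with law $\beta$. A *feedback model* is a function $P:[M]\times[L]^w\to[0,\infty)$ with $\sum_a\mathbb E\,P(a;Z_1,\dots,Z_w)=1$. In particular $P\le\beta_{\min}^{-w}$.

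Given $Z=z$, the users' data are i.i.d. Each user holds an ordered tuple $\mathbf i=(i_1,\dots,i_w)$ of distinct items and a response $a\in[M]$, with probability
$$\frac{P(a;z_{\mathbf i})}{N^{\underline w}\,\nu(z)},\qquad N^{\underline w}=N(N-1)\cdots(N-w+1),$$
where $\nu(z)$ is the normalizing factor. (If $\nu(z)=0$, use the uniform law.)

The *bipartite blockmodel* has $K$ user classes with weights $\alpha_k>0$ and rating probabilities $b_{k\ell}$. With users' classes drawn independently, it is the case
$$P(a;\ell_1,\dots,\ell_w)=\sum_k\alpha_k\prod_jb_{k\ell_j}^{a_j}(1-b_{k\ell_j})^{1-a_j},\qquad a\in\{0,1\}^w .$$

Constants $c,C>0$ depend only on $L,M,w,\beta$ and may change from line to line. We write $\Lambda=\ln N$ and take $N$ large. The number of users $U$, the number of rounds $r$, $1/\epsilon$, and the parameter $\lambda$ below are at most polynomial in $N$. An event is *negligible* if its probability is $N^{-\omega(1)}$, and its complement holds *with overwhelming probability* (w.o.p.). Call $z$ *balanced* if each cluster $\ell$ has size within $\Lambda\sqrt N$ of $\beta_\ell N$. This holds w.o.p. and implies $\nu(z)=1+o(1)$.

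We view vectors in $\mathbb R^L$ as functions on $[L]$ and multiply them pointwise. The symbol $|\cdot|$ is the Euclidean norm, $\preceq$ is the semidefinite order, and $\iota=\sqrt{-1}$.

### 2.2 Differential Privacy

In each round of a protocol, every user may send a message from a countable set. The message may depend on her data, her private coins, public coins and all messages of earlier rounds. The protocol is *$\epsilon$-local-DP* if, for every value of the public coins, changing one user's data changes the probability of any transcript by a factor of at most $e^\epsilon$.

The protocol outputs a clustering, which is compared with $Z$ up to relabelling. The *sample-complexity* $U_r^*$ is the least $U$ for which some $r$-round protocol is exactly correct with probability at least $1/2$.

Fix the public coins, and let $y^t$ be the transcript of the first $t$ rounds. Given the data $x_1,\dots,x_U$, its probability factorizes as $\prod_uq_u(y^t\mid x_u)$, where $q_u$ collects the conditional probabilities of the messages of user $u$. By privacy,
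$$q_u(y^t\mid x)=\big(1+\epsilon F_{u,t}(x)\big)\min_{x'}q_u(y^t\mid x'),\qquad0\le F_{u,t}\le2. \tag{1}$$
The function $F_{u,t}$ is determined by $y^{t-1}$ and the message of user $u$ in round $t$.

### 2.3 State Evolution

For a response $a$ and a position $s\in[w]$, define the linear map $T_{a,s}:(\mathbb R^L)^{\otimes(w-1)}\to\mathbb R^L$ by
$$T_{a,s}\Big(\bigotimes_{j\ne s}\varphi_j\Big)(\ell)=\mathbb E\Big[P(a;Z_1,\dots,Z_w)\prod_{j\ne s}\varphi_j(Z_j)\ \Big|\ Z_s=\ell\Big].$$
With $\xi(\ell)=e_\ell/\beta_\ell$, this gives
$$T_{a,s}\Big(\bigotimes_{j\ne s}\xi(\ell_j)\Big)(\ell_s)=P(a;\ell_1,\dots,\ell_w). \tag{2}$$

A positive semidefinite $L\times L$ matrix $\Sigma$ is the Gram matrix of the points $m_\ell=\Sigma^{1/2}e_\ell$. Put
$$\mathcal K(\Sigma)_{\ell\ell'}=e^{-|m_\ell-m_{\ell'}|^2/2},\qquad Q(\Sigma)=\mathcal K(\Sigma)+\frac IN,\qquad\Phi(Q)=\sum_{a,s}T_{a,s}\,Q^{\otimes(w-1)}\,T_{a,s}^{\top}.$$
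The map $\Phi$ is monotone and homogeneous of degree $w-1$. The *cells* of $\Sigma$ are the connected components of the graph on $[L]$ that joins $\ell,\ell'$ when $|m_\ell-m_{\ell'}|\le1$. We call $\Sigma$ *separating* if all its cells are singletons.

*State evolution* with parameter $\lambda>0$ is the recursion
$$\Sigma_0=0,\qquad\Sigma_t=\Sigma_{t-1}+\lambda\,\Phi\big(Q(\Sigma_{t-1})\big). \tag{3}$$
Let $\lambda_r$ be the infimum of those $\lambda$ for which $\Sigma_r$ is separating.

Informally, $\lambda$ stands for $U\epsilon^2/N^2$. In state $\Sigma$, the recommender knows as much as if it saw $m_{Z_i}$ plus standard Gaussian noise for each item $i$. The matrix $Q(\Sigma)$ describes how well it can then correlate a bounded function of the items with their clusters. The term $I/N$ is the contribution of a random guess.

### 2.4 Preliminaries on the Gaussian Kernel

For $x,g\in\mathbb R^L$, let $f_x(g)=\sum_\ell x_\ell e^{\iota\langle g,m_\ell\rangle}$. For standard Gaussian $g$ we have $\mathbb E|f_x(g)|^2=x^\top\mathcal K(\Sigma)x$. The next two lemmas are proved in Appendix A. Their constants do not depend on $\Sigma$.

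**Lemma 1.** *For all $x$ and $g$, $\ |f_x(g)|^2\le C(1+|g|)^C\int_{|h|\le1}|f_x(h)|^2\,dh$.*

Define a norm and a seminorm on $\mathbb R^L$ by
$$\|\varphi\|_\Sigma=|Q(\Sigma)^{-1/2}\varphi|,\qquad[\varphi]_\Sigma=\min_{x\in\mathbb R}\big|(\Sigma+I/N)^{-1/2}(\varphi-x\mathbf 1)\big|\le\sqrt N|\varphi| .$$

**Lemma 2.** *The following hold.*

- *(a) $c|\varphi|\le\|\varphi\|_\Sigma\le\sqrt N|\varphi|$.*
- *(b) $\|\varphi\psi\|_\Sigma\le C\|\varphi\|_\Sigma\|\psi\|_\Sigma$.*
- *(c) If $\mathcal C$ is a cell and $\ell\in\mathcal C$, then $\|\mathbf 1_{\mathcal C}\|_\Sigma\le C$ and $\|\mathbf 1_{\mathcal C}(\varphi-\varphi(\ell))\|_\Sigma\le C[\varphi]_\Sigma$.*
- *(d) If $\Sigma\preceq\kappa\Sigma'$ with $\kappa\ge1$, then $Q(\Sigma)\preceq C\kappa^CQ(\Sigma')$.*

## 3 Local-DP with $r$ Rounds: Lower Bounds

Call a sequence $\Sigma_0,\dots,\Sigma_r$ of positive semidefinite matrices a *$\lambda$-barrier* if
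$$\lambda\,\Phi\big(Q(\Sigma_{t-1})\big)\preceq\Sigma_t+I/N\qquad(1\le t\le r). \tag{4}$$
State evolution is one example.

**Theorem 3.** *Suppose there is a $\lambda$-barrier in which $\Sigma_r$ is not separating, and that $U\epsilon^2\le\lambda N^2/\Lambda^{4w+6}$. Then every $r$-round $\epsilon$-local-DP protocol with $U$ users w.o.p. misclassifies at least $(\beta_{\min}-o(1))N$ items.*

In this section we fix the barrier, the protocol and its public coins. We write $Q_t$, $\|\cdot\|_t$ and $[\cdot]_t$ for the objects attached to $\Sigma_t$, and set $\theta=\Lambda^{2w+1}$.

### 3.1 The Overlap of a Query with the Clustering

For a given $t$, put $\zeta_j=Q_t^{-1/2}\xi(z_j)$, so that $|\zeta_j|\le\sqrt N/\beta_{\min}$. Let $F$ be a function of a user's data with values in $[0,2]$, extended by zero to tuples with a repeated item. Define
$$W_t(F,z)=\max\Big\{1,\ \max\Big|N^{-|S|}\sum_{(i_s)_{s\in S}}F(\mathbf i,a)\bigotimes_{s\in S}\zeta_{i_s}\Big|\Big\}.$$
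The inner maximum is over responses $a$, sets $S\subseteq[w]$, and values of the remaining items $(i_s)_{s\notin S}$.

Suppose we change $z_j$. The tensor indexed by $S$ changes by a sum of at most $w$ terms. Each is $N^{-1}(\zeta_j'-\zeta_j)$, tensored with the tensor indexed by $S\setminus\{s\}$ in which $i_s=j$. Hence
$$|\ln W_t(F,z)-\ln W_t(F,z')|\le C/\sqrt N\quad\text{if $z,z'$ differ in one item.} \tag{5}$$

The next lemma shows that the overlap is small under any law whose single-item conditionals are controlled.

**Lemma 4.** *Let $\mu$ be any law on $[L]^N$, let $\mathcal B\subseteq[L]^N$, and let $B\ge\Lambda$. Suppose that outside $\mathcal B$, for every $j$,*
$$\big|\mathbb E_\mu[\zeta_j\mid Z_{-j},\ \text{the cell of }\Sigma_t\text{ containing }Z_j]\big|\le B .$$
*Then for every fixed $F$, $\ \mu\big(W_t(F,Z)>CB^w\big)\le\sqrt N\mu(\mathcal B)+CN^we^{-\Lambda^2/2}$.*

*Proof.* Let $\mathcal E$ be the event that $\mu(\mathcal B\mid Z_{<j})\le N^{-1/2}$ for all $j$. Doob's inequality gives $\mu(\mathcal E^c)\le\sqrt N\mu(\mathcal B)$. On $\mathcal E$, the tower property gives $|\mathbb E_\mu[\zeta_j\mid Z_{<j}]|\le B+1/\beta_{\min}\le2B$.

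Sort the summation indices. Each coordinate of each tensor in $W_t$ then becomes a sum of at most $w!$ expressions of the form
$$H=N^{-k}\sum_{j_1<\dots<j_k}A(j_1,\dots,j_k)\,\zeta_{j_1}(\ell_1)\cdots\zeta_{j_k}(\ell_k),\qquad|A|\le2,$$
where $k=|S|$. Put $R=2B+2\Lambda/\beta_{\min}$. We claim that
$$\mu\big(\mathcal E,\ |H|>2R^k\big)\le2kN^ke^{-\Lambda^2/2}.$$

This is clear for $k=0$. For $k\ge1$, write $H=N^{-1}\sum_j\zeta_j(\ell_k)H_j$, where $H_j$ has the same form, has order $k-1$, and depends only on $Z_{<j}$. Replace $H_j$ by zero when $|H_j|>2R^{k-1}$. By induction, the probability that $\mathcal E$ holds and some replacement occurs is at most $2(k-1)N^ke^{-\Lambda^2/2}$.

On $\mathcal E$, the predictable part of the modified sum is at most $2B\cdot2R^{k-1}$. Its martingale increments are at most $4R^{k-1}/(\beta_{\min}\sqrt N)$. By Azuma's inequality, the martingale part exceeds $(2\Lambda/\beta_{\min})\cdot2R^{k-1}$ with probability at most $2e^{-\Lambda^2/2}$. This proves the claim.

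There are at most $CN^{w-k}$ expressions of order $k$, and a union bound finishes the proof. ∎

### 3.2 The Likelihood of a Single Item

Add a dummy function $F_{0,t}\equiv1$ to the functions in (1). Put
$$W_0^*=1,\qquad W_t^*=W_t^*(y^t,z)=\max_{0\le u\le U}W_{t-1}(F_{u,t},z).$$
For an item $i$, let $z^\ell$ be $z$ with $z_i$ replaced by $\ell$, and define
$$\mathcal L_i(\ell)=\ln\frac{\mathbb P[y^t\mid z^\ell]}{\mathbb P[y^t\mid z]} .$$

**Lemma 5.** *Fix $t$, a balanced $z$ and an item $i$. Let $\mathcal C$ be the cell of $\Sigma_t$ containing $z_i$. Then*
$$\mathbb P\big[W_t^*\le2\theta\ \text{ and }\ \|\mathbf 1_{\mathcal C}\mathcal L_i\|_t>C/\Lambda\ \big|\ Z=z\big]\le2Le^{-\Lambda^2}.$$

*Proof.* For $t=0$ we have $\mathcal L_i=0$, so let $t\ge1$. Write $F_u=F_{u,t}$, and let $\mathbb E_zF_u$ be its mean over a fresh datum drawn given $z$. Define
$$R_u(\ell)=\frac{1+\epsilon\,\mathbb E_{z^\ell}F_u}{1+\epsilon\,\mathbb E_zF_u},\qquad\omega(\ell)=\frac{\nu(z)}{\nu(z^\ell)}=1+O(1/N),\qquad X_u=\frac{R_u-1}{\omega}.$$
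Then $\mathcal L_i=\sum_u\ln(1+\omega X_u)$, and $X_u(z_i)=0$.

**Step 1: The size of each term.** Since $F_u-\mathbb E_zF_u$ has mean zero given $z$,
$$X_u(\ell)=\frac{\epsilon}{N^{\underline w}\nu(z)(1+\epsilon\mathbb E_zF_u)}\sum_{a,s}\ \sum_{\mathbf i:\,i_s=i}\big(P(a;z^\ell_{\mathbf i})-P(a;z_{\mathbf i})\big)\big(F_u(\mathbf i,a)-\mathbb E_zF_u\big).$$
In particular, for every transcript,
$$|X_u|\le C/N\quad\text{and}\quad[X_u]_t\le C/\sqrt N. \tag{6}$$
By (2), $X_u=c_u(\epsilon/N)(v_u-v_u(z_i))$ with $0<c_u\le2$, where
$$v_u=\sum_{a,s}T_{a,s}\big(Q_{t-1}^{1/2}\big)^{\otimes(w-1)}\Gamma_{a,s},\qquad\Gamma_{a,s}=N^{1-w}\sum_{\mathbf i:\,i_s=i}\big(F_u(\mathbf i,a)-\mathbb E_zF_u\big)\bigotimes_{j\ne s}\zeta_{i_j}.$$
Here the $\zeta_j$ are formed with $Q_{t-1}$, so $|\Gamma_{a,s}|\le3W_t^*$. By Cauchy–Schwarz, $v_uv_u^\top\preceq C(W_t^*)^2\Phi(Q_{t-1})$. When $W_t^*\le2\theta$, the barrier inequality (4) therefore gives
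$$\sum_u[X_u]_t^2\le\frac{CU\epsilon^2\theta^2}{\lambda N^2}\le\frac C{\Lambda^4}. \tag{7}$$

**Step 2: Cancellation between users.** For any clusters $\ell_1,\dots,\ell_U$, we have $\mathbb E\big[\prod_uR_u(\ell_u)\mid Z=z\big]=1$. Indeed, this is the total mass of the transcript law when user $u$ draws her data from $z^{\ell_u}$.

Since $R_u(z_i)=1$, expanding shows that $\prod_{u\in S}X_u(\ell_u)$ has mean zero for every nonempty set $S$ of users. Thus, for every fixed linear functional $\alpha$,
$$\mathbb E\Big[\prod_u\big(1+\alpha(X_u)\big)\ \Big|\ Z=z\Big]=1 .$$

The seminorm is Euclidean, so $[\varphi]_t^2=\sum_{k\le L}\alpha_k(\varphi)^2$ for some linear functionals $\alpha_k$. Take $\alpha=\pm\Lambda^3\alpha_k$. By (6), $|\alpha(X_u)|\le1/2$. Apply Markov's inequality and the bound $\ln(1+x)\ge x-x^2$. Except with probability $2Le^{-\Lambda^2}$, for all $k$,
$$\Lambda^3\Big|\sum_u\alpha_k(X_u)\Big|\le\Lambda^2+\Lambda^6\sum_u[X_u]_t^2 .$$
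Together with (7), this gives $[\sum_uX_u]_t\le C/\Lambda$.

**Step 3: Taking logarithms.** By Lemma 2(a,c), we have $\|\omega\|_t\le C$ and $\|\mathbf 1_{\mathcal C}X_u\|_t\le C[X_u]_t=o(1)$. Expand each logarithm in a power series and apply Lemma 2(b,c). This gives
$$\|\mathbf 1_{\mathcal C}\mathcal L_i\|_t\le C\Big[\sum_uX_u\Big]_t+C\sum_u[X_u]_t^2\le C/\Lambda. \qquad∎$$

### 3.3 The Induction over Rounds

**Lemma 6.** *W.o.p., $W_t^*\le\theta$ for all $t\le r$.*

*Proof.* Fix $t<r$ and $0\le u\le U$. By a union bound, it suffices to show that the event
$$\{W_t^*\le\theta,\ \ W_t(F_{u,t+1},Z)>\theta\} \tag{8}$$
is negligible, uniformly in $t$ and $u$.

Let $\tilde y$ consist of $y^t$ and the message of user $u$ in round $t+1$ (no message if $u=0$). It determines $F_{u,t+1}$. Define a sub-probability measure by
$$\mathbb M(z,\tilde y)=\mathbb P(z,\tilde y)\,\pi(z,y^t),\qquad\pi=\min\{1,\theta/W_t^*\}^{\Lambda^2},$$
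and let $\mu_{\tilde y}$ be the conditional law of $z$ under $\mathbb M$.

Let $\mathcal B$ be the set of pairs $(z,\tilde y)$ for which $z$ is unbalanced, or $W_t^*>2\theta$, or the event in Lemma 5 occurs for some item. When $W_t^*>2\theta$ we have $\pi\le2^{-\Lambda^2}$. So $\mathbb M(\mathcal B)$ is negligible, with a bound that does not depend on earlier rounds.

Take $(z,\tilde y)\notin\mathcal B$ and an item $i$, and let $\mathcal C$ be the cell of $\Sigma_t$ containing $z_i$. Under $\mu_{\tilde y}$, given $z_{-i}$ and $\mathcal C$, item $i$ has cluster $\ell$ with probability $\beta_\ell\rho(\ell)$, where
$$\rho=\frac{\mathbf 1_{\mathcal C}\,e^{\mathcal L_i+\eta}}{\sum_{\ell\in\mathcal C}\beta_\ell e^{\mathcal L_i(\ell)+\eta(\ell)}} .$$
Here $\eta(\ell)$ is the change, from $z$ to $z^\ell$, in $\ln\pi$ plus the log-probability of the extra message. By (5) and (6), $|\eta|\le C\Lambda^2/\sqrt N$.

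The denominator is at least $\beta_{z_i}$. Lemma 2 gives $\|\mathbf 1_{\mathcal C}e^{\mathcal L_i}\|_t\le C$ and $\|e^\eta\|_t\le C\Lambda^2$, and hence $\|\rho\|_t\le C\Lambda^2$. The conditional mean of $\zeta_i$ is $Q_t^{-1/2}\rho$, whose length is $\|\rho\|_t$.

We may therefore apply Lemma 4 to each $\mu_{\tilde y}$, with $B=C\Lambda^2$. Since $CB^w\le\theta$, summing over $\tilde y$ shows that $\mathbb M\big(W_t(F_{u,t+1},Z)>\theta\big)$ is negligible. On the event (8) we have $\pi=1$, so $\mathbb P$ and $\mathbb M$ agree there. ∎

*Proof of Theorem 3.* Let $\mathcal C$ be a cell of $\Sigma_r$ with at least two elements, and let $\mathcal J=\{i:Z_i\in\mathcal C\}$. By Lemmas 5, 6 and 2(a), the following holds outside a negligible event $\mathcal B'$. For every $i\in\mathcal J$, the law of $Z_i$ given $(y^r,\mathcal J,Z_{-i})$ is within $O(1/\Lambda)$ of $\beta(\cdot\mid\mathcal C)$.

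Reveal $y^r$ and $\mathcal J$, and then $Z_1,Z_2,\dots$ in turn. By Doob's inequality, w.o.p. the conditional probability of $\mathcal B'$ stays below $1/N$ throughout. Fix a relabelling of the output. While that bound holds, each $i\in\mathcal J$ is misclassified with conditional probability at least $\beta_{\min}/\beta(\mathcal C)-o(1)$.

W.o.p., $|\mathcal J|\ge(\beta(\mathcal C)-o(1))N$. Azuma's inequality and a union bound over the $L!$ relabellings finish the proof. ∎

## 4 Local-DP with $r$ Rounds: The FourierSense Algorithm

The algorithm keeps a vector of scores for each item. In each round it turns the scores into bounded functions of the items, called *probes*. A user weighs $w-1$ of her items by probes, and reports on the remaining item through a random sign. We split the items into blocks so that no item is measured against a probe built from its own scores.

> **Figure 1: The FourierSense Algorithm**
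>
> **Setting:** There are $r\le\Lambda^2$ rounds, and the batch size is $n$. Put $J=\lceil\Lambda^2\rceil$, $D=rMw(3J)^{w-1}$ and $\delta=1/(10\Lambda\sqrt D)$. Split $[N]$ into $w+1$ blocks whose sizes differ by at most one. For every pair $e$ of blocks, each item $i$ in those two blocks has a score vector $V_i^e$, initially empty. For each block $b$, fix a pair $e(b)$ containing it. Run Stages 1–3 in each round.
>
> **Stage 1 (Probe generation):** For each block $b$, draw vectors $g_1,\dots,g_J$ with i.i.d. $\mathcal N(0,\delta^2)$ entries. The $3J$ probes of $b$ are the functions $i\mapsto\cos\langle g_k,V_i^{e(b)}\rangle$ and $i\mapsto\sin\langle g_k,V_i^{e(b)}\rangle$, together with $J$ uniformly random sign functions. All of them are zero outside $b$.
>
> **Stage 2 (Private sketches):** A query consists of a pair $e$, a response $a$, a position $s$, and one probe from each block outside $e$. These probes are assigned, in block order, to the positions $j\ne s$, and are denoted $h_j$. Every query goes to $n$ new users. User $u$ receives a public uniform vector $H_u\in\{\pm1\}^N$. If her data are $(\mathbf i,a')$, she releases a sign $S_u$ with mean
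> $$\tanh(\epsilon/2)\;\mathbb 1\{a'=a\}\;H_u(i_s)\prod_{j\ne s}h_j(i_j).$$
>
> **Stage 3 (Score update):** For each query and each item $i$ in its pair $e$, append $n^{-1/2}\sum_uS_uH_u(i)$ to $V_i^e$.
>
> **Stage 4 (Item clustering):** After round $r$, put $i$ and $i'$ together if $|V_i^e-V_{i'}^e|_\infty\le5\Lambda$ for a pair $e$ containing both.

The algorithm does not use $P$, $\beta$ or $L$. It consults at most $n\Lambda^C$ users, once each, and performs at most $nN\Lambda^C$ arithmetic operations.

**Theorem 7.** *FourierSense is $\epsilon$-local-DP. Suppose that $r\le\Lambda^2$, that $\Sigma_r$ in (3) is separating, and that $n\ge\Lambda^C\lambda N^2/\epsilon^2$. Then FourierSense w.o.p. recovers the clustering exactly.*

*Proof.* *Privacy:* Each user releases one sign, whose mean has absolute value at most $\tau=\tanh(\epsilon/2)$. We have $(1+\tau)/(1-\tau)=e^\epsilon$.

*Performance:* Since $\Sigma_r\preceq Cr\lambda I$ is separating, $\lambda\ge c/r$, and so $n\ge N$. Condition on a $z$ for which every block contains $\beta_\ell N/(w+1)+O(\Lambda\sqrt N)$ items of each cluster $\ell$. This holds w.o.p.

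**Step 1: The form of the scores.** Let $H_u'$ be the vector $S_uH_u$ with its coordinate $i_s$ replaced by a fresh sign. The message $S_u$ depends on $H_u$ only through $H_u(i_s)$. Hence $H_u'$ is uniform on $\{\pm1\}^N$, independently of the past and of the other users in its round.

Given the past, the differences $S_uH_u(i)-H_u'(i)$ in one batch are i.i.d. They are bounded by $2$ and are nonzero with probability at most $C/N$. By Bernstein's inequality, $n^{-1/2}$ times their sum is w.o.p. within $C\Lambda/\sqrt N$ of its mean. The blocks are disjoint, so by (2) this mean is exactly
$$\gamma\,T_{a,s}\Big(\bigotimes_{j\ne s}\bar h_j\Big)(z_i),\qquad\text{where }\ \bar h=\frac1N\sum_{i'}h(i')\,\xi(z_{i'}),\quad\gamma=\frac{\sqrt n\,\tau N^{w-1}}{N^{\underline w}\nu(z)}\ge\frac{c\sqrt n\,\epsilon}N .$$
Thus w.o.p., coordinate by coordinate,
$$V_i^e=m^e(z_i)+G_i^e+O(\Lambda/\sqrt N), \tag{9}$$
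where $m^e$ collects these means. The coordinates of the vectors $G_i^e$ are i.i.d. normalized sums of $n$ signs.

Let $\widehat\Sigma_t^e$ be the Gram matrix of $m^e(1),\dots,m^e(L)$ after round $t$. Let $\widehat Q^b=\sum_h\bar h\bar h^\top$, summed over the probes of block $b$ in round $t$. Then
$$\widehat\Sigma_t^e=\widehat\Sigma_{t-1}^e+\gamma^2\sum_{a,s}T_{a,s}\Big(\bigotimes_{b\notin e}\widehat Q^b\Big)T_{a,s}^\top. \tag{10}$$

**Step 2: The quality of the probes.** We show that w.o.p.
$$\widehat Q^b\succeq\Lambda^{-C}Q(\Sigma'),\qquad\text{where }\Sigma'=\delta^2\widehat\Sigma_{t-1}^{e(b)}. \tag{11}$$

For a sign probe, $\sqrt N\,\bar h$ has independent centred sub-Gaussian coordinates with variances of order one. So w.o.p. the $J$ sign probes alone give $\widehat Q^b\succeq I/N$.

Now consider a frequency $g$, and drop the superscript $e(b)$. W.o.p. $|g|\le1$, and then $\chi(g):=\mathbb E\,e^{\iota\langle g,G_i\rangle}\ge1-|g|^2/2\ge1/2$. Apply Hoeffding's inequality to the i.i.d. variables $e^{\iota\langle g,G_i\rangle}$, and use (9). W.o.p., the function $h(i)=e^{\iota\langle g,V_i\rangle}$ on block $b$ satisfies
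$$\bar h(\ell)=\frac{\chi(g)}{w+1}\,e^{\iota\langle g,m(\ell)\rangle}+O(\Lambda^C/\sqrt N).$$
Its real and imaginary parts are probes. Hence, for all $x\in\mathbb R^L$,
$$x^\top\widehat Q^bx\ge c\sum_{k\le J}\Big|\sum_\ell x_\ell e^{\iota\langle g_k,m(\ell)\rangle}\Big|^2-\frac{\Lambda^C|x|^2}N .$$

Given the past, the sum over $k$ has the same law, as a quadratic form in $x$, as $\sum_k|f_x(g_k')|^2$. Here $f_x$ is formed from $\Sigma'$, and the $g_k'$ are standard Gaussian in $\mathbb R^L$. By Lemma 1, the i.i.d. quadratic forms $\mathbb 1\{|g_k'|\le1\}\,|f_x(g_k')|^2$ are at most $C\mathcal K(\Sigma')$, and their mean is at least $c\mathcal K(\Sigma')$.

Apply Hoeffding's inequality to their entries in a basis that is orthonormal for $\mathcal K(\Sigma')$, modulo its kernel. W.o.p. their sum is at least $\mathcal K(\Sigma')$. Therefore $\widehat Q^b+\Lambda^CI/N\succeq c\mathcal K(\Sigma')$. Combined with $\widehat Q^b\succeq I/N$, this gives (11).

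**Step 3: Comparison with state evolution.** We claim that $\delta^2\widehat\Sigma_t^e\succeq\Sigma_t$ for all $e$ and $t$. Suppose this holds for $t-1$. By (11) and Lemma 2(d), $\widehat Q^b\succeq\Lambda^{-C}Q(\Sigma_{t-1})$ for every block. By (10), $\delta^2\widehat\Sigma^e$ then increases by at least $\delta^2\gamma^2\Lambda^{-C}\Phi(Q(\Sigma_{t-1}))$. The constant $C$ does not depend on $t$, and our choice of $n$ makes $\delta^2\gamma^2\Lambda^{-C}\ge\lambda$. This proves the claim.

Since $\Sigma_r$ is separating, $|m^e(\ell)-m^e(\ell')|>1/\delta$ for $\ell\ne\ell'$. These vectors have $D$ coordinates, so they differ by more than $10\Lambda$ in some coordinate. By (9), w.o.p. $|V_i^e-m^e(z_i)|_\infty\le2\Lambda$ for all $i$ and $e$. Stage 4 is therefore correct. ∎

To compare with protocols that use many rounds, we show that state evolution soon reaches a matrix that can be repeated forever in a barrier.

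**Lemma 8.** *In (3), there is $t_0=O(\log N)$ with $\lambda\Phi(Q(\Sigma_{t_0}))\preceq\Sigma_{t_0}+I/N$.*

*Proof.* If the inequality fails at time $t$, then $\det(\Sigma_{t+1}+I/N)>2\det(\Sigma_t+I/N)$. The determinant starts at $N^{-L}$ and is at most $(1+Ct\lambda)^L$ at time $t$. So the initial run of doublings has length $O(\log N)$. ∎

**Theorem 9.** *Let $P$ be any feedback model, possibly depending on $N$.*

1. *Suppose some $r$-round $\epsilon$-local-DP protocol with $U$ users misclassifies at most $\beta_{\min}N/2$ items with probability at least $1/N$. Then FourierSense, with $\min\{r,O(\log N)\}$ rounds and at most $U\Lambda^C$ users, w.o.p. recovers the clustering exactly.*
2. *If $r\le\Lambda^2$ and $\lambda_r$ is at most polynomial in $N$, then*
$$\Lambda^{-C}\,\frac{\lambda_rN^2}{\epsilon^2}\le U_r^*\le\Lambda^C\,\frac{\lambda_rN^2}{\epsilon^2}.$$

*Proof.* For the first part, run (3) with $\lambda=U\epsilon^2\Lambda^{4w+6}/N^2$. By Lemma 8, the sequence $(\Sigma_{\min\{t,t_0\}})_{t\le r}$ is a $\lambda$-barrier. By Theorem 3, $\Sigma_{\min\{r,t_0\}}$ must be separating, and then so are all later matrices in (3). Now apply Theorem 7.

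For the second part, apply Theorem 3 with $\lambda=\lambda_r/2$. Then apply Theorem 7 with some $\lambda\le2\lambda_r$ for which $\Sigma_r$ is separating. ∎

## 5 Sample-Complexity Exponents

In this section $P$ does not depend on $N$, and constants may depend on $P$. We assume that $P$ is *identifiable*: for all $\ell\ne\ell'$, replacing $\ell$ by $\ell'$ in some position changes some value of $P$. Otherwise two clusters cannot be told apart even without privacy. A partition of $[L]$ is *discrete* if all its parts are singletons.

### 5.1 A Fixed Number of Rounds

At the level of exponents, (3) becomes a calculation with finite lists of pairs $(\varphi,p)$, where $\varphi\in\mathbb R^L$ and $p\in\mathbb R$ is a *price*. Fix $\sigma\ge0$, and write $p^+=\max\{p,0\}$. Starting from $\mathcal S_0=\emptyset$, define:

- $\mathcal P_t$ consists of the pairs $(e_\ell,1)$, and all pairs $(\varphi_1\cdots\varphi_k,\ p_1^++\dots+p_k^+)$ with $0\le k\le2L$ and $(\varphi_j,p_j)\in\mathcal S_t$. The empty product gives $(\mathbf 1,0)$.
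- $\mathcal S_{t+1}$ consists of $\mathcal S_t$, and all pairs $\big(T_{a,s}(\varphi_1\otimes\dots\otimes\varphi_{w-1}),\ p_1+\dots+p_{w-1}-\sigma\big)$ with $(\varphi_j,p_j)\in\mathcal P_t$.

Let $\sigma_r$ be the least $\sigma\ge0$ such that, for all $\ell\ne\ell'$, some $(\varphi,p)\in\mathcal S_r$ has $p\le0$ and $\varphi(\ell)\ne\varphi(\ell')$.

**Theorem 10.** *For fixed $r$, the number $\sigma_r$ is rational and at most $w-1$, and $U_r^*=\widetilde\Theta(N^{2+\sigma_r}/\epsilon^2)$.*

The proof is in Appendix B.

*Colour refinement* is the following sequence of partitions of $[L]$. The partition $\Pi_0$ has one part. The partition $\Pi_{t+1}$ splits the parts of $\Pi_t$ according to the values of all vectors $T_{a,s}(\mathbf 1_{\mathcal C_1}\otimes\dots\otimes\mathbf 1_{\mathcal C_{w-1}})$ with $\mathcal C_j\in\Pi_t$. Let $d\le\infty$ be the first $t$ for which $\Pi_t$ is discrete.

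**Corollary 11.** *If $r\ge d$ then $\sigma_r=0$, and if $r<d$ then $\sigma_r\ge1/r$. In a bipartite blockmodel with $w\ge2$ in which $(b_{k\ell})$ has distinct columns,*
$$U_r^*=\begin{cases}\widetilde\Theta(N^2/\epsilon^2)&\text{if }r\ge d,\\[2pt]\widetilde\Theta(N^{2+1/r}/\epsilon^2)&\text{if }r<d.\end{cases}$$

*Proof.* Take $\sigma=0$. Suppose the vectors of price $0$ in $\mathcal S_t$ are constant on the parts of $\Pi_t$ and separate those parts. By interpolation, the vectors of price $0$ in $\mathcal P_t$ span exactly the functions that are constant on those parts. So the same supposition holds for $t+1$. This proves the first claim.

Now take $\sigma<1/r$. We claim that for $t\le r$, every vector in $\mathcal S_t$ or $\mathcal P_t$ of price less than $1-t\sigma$ is constant on the parts of $\Pi_t$. This follows by induction. A new vector in $\mathcal S_{t+1}$ of price less than $1-(t+1)\sigma$ has all its inputs of price less than $1-t\sigma$, and a product costs at least as much as each of its factors. Since $1-r\sigma>0$, the vectors of price at most $0$ in $\mathcal S_r$ cannot separate all clusters when $r<d$.

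For the blockmodel, sum $T_{a,1}(\varphi\otimes\mathbf 1\otimes\dots\otimes\mathbf 1)$ over the responses with $a_1=a_2=1$. The result is $A\varphi$, where $A=b^\top\operatorname{diag}(\alpha)\,b\operatorname{diag}(\beta)$. With $\sigma=1/r$, induction shows that for $1\le t\le r$, the vector $A^te_\ell$ lies in the span of the vectors of price at most $1-t/r$ in $\mathcal S_t$.

The operator $A$ is self-adjoint on $L^2(\beta)$, so $A^r$ has the same range as $A$. This range is the row space of $b$, which separates the clusters. Hence $\sigma_r\le1/r$. ∎

In a blockmodel with $w\ge K$, a refinement step has a simple description. Group the user classes by their mean ratings on the parts of $\Pi_t$. Two clusters $\ell,\ell'$ in one part stay together exactly when
$$\sum_{k\in G}\alpha_k(b_{k\ell}-b_{k\ell'})=0\quad\text{for every group }G .$$
This holds because the $w-1$ other ratings give access to all polynomials of degree at most $w-1$ in those mean ratings, and such polynomials interpolate any function on $K$ points. Thus $d=1$ is precisely the separability condition of [BHM].

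For an example of any given depth $d$, take $w=K=L=2d$, uniform $\alpha$ and $\beta$, and $b_{k\ell}=\mathbb 1\{\ell\in\{k,k+1\}\}$. Each step splits off the two ends of the remaining interval of clusters.

Next let $L=2$, and let $\chi\ne0$ be a function on $[2]$ with mean zero under $\beta$. Expand
$$P(a;\ell_1,\dots,\ell_w)=\sum_{S\subseteq[w]}\widehat P(a,S)\prod_{s\in S}\chi(\ell_s).$$
Let $k$ be the least size of a nonempty $S$ with some $\widehat P(a,S)\ne0$. For planted satisfiability, $k$ is the distribution complexity of [FPV]. If $k=1$, then $d=1$.

**Corollary 12.** *If $L=2$ and $k\ge2$, then $2+\sigma_r=k+1\big/\sum_{j=0}^{r-1}(k-1)^j$.*

*Proof.* An output of $T_{a,s}$ is non-constant only if at least $k-1$ of its inputs are. Conversely, any $k-1$ non-constant inputs, with $\mathbf 1$ in the other places, give a non-constant output for a suitable choice of $a$, $s$ and positions. So the least price of a non-constant vector in $\mathcal P_t$ satisfies
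$$p_0=1,\qquad p_{t+1}=\min\big\{p_t,\ ((k-1)p_t-\sigma)^+\big\}.$$
If $\sigma\le k-2$, then $p_t=1$ for all $t$. If $\sigma=k-2+x$ with $x>0$, then $1-p_r=\min\{1,\ x\sum_{j<r}(k-1)^j\}$. Finally, $\sigma_r$ is the least $\sigma$ for which $p_r=0$. ∎

### 5.2 Polynomially Many Rounds

Call a partition $\Pi$ of $[L]$ *$k$-closed* if, for every $a$ and every $S\subseteq[w]$ with $|S|\le k$, the conditional mean
$$\mathbb E\big[P(a;Z_1,\dots,Z_w)\ \big|\ (Z_s)_{s\in S},\ \text{the parts containing }Z_1,\dots,Z_w\big]$$
depends only on the parts. Let $k_*$ be the least $k$ for which only the discrete partition is $k$-closed. Identifiability gives $1\le k_*\le w$.

**Theorem 13.** *If $C\log N\le r\le N^{O(1)}$, then $U_r^*=\widetilde\Theta\big(N^{\max\{2,k_*\}}/\epsilon^2\big)$.*

*Proof.* *Lower bound:* In any model, the constant sequence $\Sigma_t=I/2$ is a non-separating barrier for a small constant $\lambda$. By Theorem 3, the exponent is at least $2$.

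Now let $k_*\ge2$, and let $\Pi$ be $(k_*-1)$-closed and not discrete. Put $E=\sum_{\mathcal C\in\Pi}\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^\top$. Every positive multiple $\Sigma$ of $E$ is non-separating and satisfies $Q(\Sigma)\preceq LE+I/N$.

It follows that $\Phi(Q(\Sigma))$ is at most $C$ times a sum of terms $N^{-j}vv^\top$. Here $v$ is the output of some $T_{a,s}$ on $j$ basis vectors and $w-1-j$ indicators of parts. If $j\le k_*-2$, closedness makes $v$ constant on the parts. Therefore
$$\Phi(Q(\Sigma))\preceq CE+CN^{1-k_*}I .$$
So the constant sequence $\Sigma_t=C\lambda E$ is a barrier for $\lambda=cN^{k_*-2}$, and Theorem 3 applies.

*Upper bound:* Let $\lambda=C_0N^{\max\{2,k_*\}-2}$, where $C_0$ is a large constant. Let $\Sigma=\Sigma_{t_0}$ be given by Lemma 8, and let $\Pi$ be its partition into cells. By Theorem 7, it suffices to show that $\Pi$ is discrete.

Write $v^\circ$ for $v$ minus its $\beta$-mean on each cell, and let $\mathcal V=\{v:v=v^\circ\}$. Lemma 2(a,c) gives $\|v^\circ\|_\Sigma\le C[v]_\Sigma$. The inequality of Lemma 8 then gives
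$$\Big\|T_{a,s}\Big(\bigotimes_j\varphi_j\Big)^{\circ}\Big\|_\Sigma\le C\lambda^{-1/2}\prod_j\|\varphi_j\|_\Sigma. \tag{12}$$

Suppose $\Pi$ is not discrete. Then it is not $k_*$-closed. Split test functions into their cell means and their components in $\mathcal V$. This yields a response $a$, a set $S$ of size $k\in[1,k_*]$ and cells $\mathcal C_j$ for which the multilinear form
$$(\varphi_s)_{s\in S}\mapsto\mathbb E\Big[P(a;Z_1,\dots,Z_w)\prod_{s\in S}\varphi_s(Z_s)\prod_{j\notin S}\mathbf 1_{\mathcal C_j}(Z_j)\Big]$$
is nonzero on $\mathcal V^k$. There are finitely many partitions, so all choices below can be made from a finite set that does not depend on $N$.

If $k=1$, then (12) bounds the norm of a fixed nonzero vector by $CC_0^{-1/2}$. For large $C_0$, this contradicts Lemma 2(a).

If $k\ge2$, fix $k-2$ of the arguments so that the remaining bilinear form on $\mathcal V$ is nonzero. Each fixed argument has norm $O(\sqrt N)$. Let $\varphi,\psi$ be a pair of singular vectors of this form in $L^2(\beta)$, with nonzero singular value. Apply (12) at each of the two remaining positions. Since $\lambda\ge C_0N^{k-2}$, we get
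$$\|\varphi\|_\Sigma\le CC_0^{-1/2}\|\psi\|_\Sigma\quad\text{and}\quad\|\psi\|_\Sigma\le CC_0^{-1/2}\|\varphi\|_\Sigma .$$
For large $C_0$, this is impossible. ∎

### 5.3 Local-DP versus 1-bit Sketches

Let the clusters be the triples $(x,y,v)\in\{\pm1\}^3$, with uniform $\beta$, and let $w=3$. A user's response consists of a uniform index $j\in\{1,2,3\}$ and the $j$th of the three signs
$$x_{i_1}x_{i_2},\qquad y_{i_1}y_{i_2},\qquad v_{i_1}(xy)_{i_2}(xy)_{i_3}.$$

**Proposition 14.** *In this model, $U_2^*=\widetilde\Theta(N^{14/5}/\epsilon^2)$. Without privacy, $\widetilde O(N^{8/3})$ users, each answering one yes/no question, suffice for exact recovery in two rounds with probability $1-o(1)$.*

*Proof.* Let $\sigma<1$. In $\mathcal S_1$, the cheapest non-constant vectors have price $1-\sigma$, and they are functions of $x$ alone or of $y$ alone. Every vector in $\mathcal S_1$ that is not of one of these two forms has price at least $2-\sigma$. So the cheapest vector in $\mathcal P_1$ that is correlated with $xy$ has price $\min\{1,2-2\sigma\}$.

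A vector in $\mathcal S_2$ depends on $v$ only if both its inputs are correlated with $xy$. The least price of such a vector is $2\min\{1,2-2\sigma\}-\sigma$, which is at most $0$ exactly when $\sigma\ge4/5$. The attributes $x$ and $y$ are available in $\mathcal S_2$ at price $1-2\sigma$. Hence $\sigma_2=4/5$.

For the non-private protocol, fix a set $\mathcal A$ of $m=\lceil N^{2/3}\rceil$ items, and draw random signs $h(j)$ for $j\notin\mathcal A$. With probability $1-o(1)$, we have $|\sum_jh(j)x_j|\ge\sqrt N/\Lambda$, and likewise for $y$.

In round one, for each $i\in\mathcal A$ and each choice of sign, ask whether $i_1=i$, $i_2\notin\mathcal A$ and the response is $(1,\pm h(i_2))$. The two probabilities are $O(1/N)$, and their difference is $x_i\sum_jh(j)x_j/(3N(N-1))$. By Bernstein's inequality, $\widetilde O(N^2)$ users per item reveal $x$ on $\mathcal A$, up to one global sign. Do the same for $y$.

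In round two, for each item $i$, ask whether $i_1=i$, $i_2,i_3\in\mathcal A$ and the response is $(3,(xy)_{i_2}(xy)_{i_3})$. The global signs cancel in this question. The answer is never yes if $v_i=-1$, and it is yes with probability $\Omega(m^2/N^3)$ if $v_i=1$. The responses $(1,x_{i_2})$ and $(2,y_{i_2})$ reveal $x_i$ and $y_i$ in the same way, up to the global signs. The total number of users is $\widetilde O(mN^2+N^4/m^2)=\widetilde O(N^{8/3})$. ∎

A non-private bit can report a rare event reliably, so a protocol can concentrate its effort on a few items. Under local-DP, (6) limits what each user can reveal about any one item.

## 6 Conclusion

When users know about a bounded number of items, one matrix recursion determines the cost of private clustering for every feedback model and every number of rounds. Up to polylogarithmic factors, nothing is gained by knowing the model, sending long messages, returning to a user, using unlimited computation, or going from $O(\log N)$ to polynomially many rounds.

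The main cases left open are growing $w$, large $\epsilon$ and non-private communication constraints. In each of them a protocol can favour a subset of the items. Proposition 14 shows that this can change the exponents, so a different recursion will be needed.

## Appendix A: Properties of the Gaussian Kernel

*Proof of Lemma 1.* Write $f=f_x$. For any $g$ and $h$, the sequence $k\mapsto f(g+kh)$ satisfies the linear recurrence with characteristic polynomial $\prod_\ell(X-e^{\iota\langle h,m_\ell\rangle})$. The constant coefficient has modulus $1$, and the moduli of all the coefficients sum to at most $2^L$. Hence
$$|f(g)|\le2^L\max_{1\le k\le L}|f(g+kh)|. \tag{13}$$

With $h=-g/L$, every point on the right has norm at most $(1-1/L)|g|$. Iterating $O(\log(2+|g|))$ times gives
$$|f(g)|\le C(1+|g|)^C\sup_{|g'|\le1/2}|f(g')| .$$
For $|g'|\le1/2$, square (13) at $g'$, bound the maximum by the sum, and average over $|h|\le1/(2L)$. This gives $|f(g')|^2\le C\int_{|h|\le1}|f(h)|^2\,dh$. ∎

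*Proof of Lemma 2.* Write $\mathcal K=\mathcal K(\Sigma)$ and $Q=Q(\Sigma)$, and extend the norm to complex vectors. Put $v(g)=(e^{\iota\langle g,m_\ell\rangle})_\ell$. By Lemma 1, $|f_x(g)|^2\le C(1+|g|)^Cx^\top Qx$ for all $x$. By duality,
$$\|v(g)\|_\Sigma\le C(1+|g|)^C. \tag{14}$$

(a) This follows from $I/N\preceq Q\preceq(L+1)I$.

(b) Write $\varphi=\mathcal Kx+x/N$ with $x=Q^{-1}\varphi$. Then $\|\varphi\|_\Sigma^2=x^\top\mathcal Kx+|x|^2/N$. So $|x/N|\le\|\varphi\|_\Sigma/\sqrt N$ and $|\mathcal Kx|\le C\|\varphi\|_\Sigma$. Also $\mathcal Kx=\mathbb E[\overline{f_x(g)}\,v(g)]$, with $\mathbb E|f_x(g)|^2\le\|\varphi\|_\Sigma^2$.

Decompose $\psi$ in the same way, using $x'$. For independent standard Gaussian vectors $g,g'$,
$$(\mathcal Kx)(\mathcal Kx')=\mathbb E\big[\overline{f_x(g)f_{x'}(g')}\;v(g+g')\big].$$
By (14) and Cauchy–Schwarz, this has norm at most $C\|\varphi\|_\Sigma\|\psi\|_\Sigma$. The other three terms of $\varphi\psi$ have Euclidean length at most $C\|\varphi\|_\Sigma\|\psi\|_\Sigma/\sqrt N$, and (a) applies to them.

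(c) Let $G:\mathbb R^L\to\mathbb R$ be smooth. Suppose its support has volume at most $C$, and its derivatives of order $k$ are bounded by constants depending only on $k$ and $L$. Then its Fourier transform decays faster than any power, with uniform constants. Fourier inversion and (14) give $\|(G(m_\ell))_\ell\|_\Sigma\le C$.

Fix a smooth $\chi_0$ supported in the unit ball with $\chi_0(0)=1$. Put
$$\chi=1-\prod_{\ell'\in\mathcal C}\big(1-\chi_0(\cdot-m_{\ell'})\big).$$
Then $\chi(m_{\ell'})=\mathbf 1_{\mathcal C}(\ell')$ for every $\ell'\in[L]$. Taking $G=\chi$ proves the first bound.

For the second, subtracting a constant from $\varphi$ changes neither side. We may therefore write $\varphi=\Sigma^{1/2}g+g'/\sqrt N$ with $|g|^2+|g'|^2=[\varphi]_\Sigma^2$. The term $g'/\sqrt N$ is handled by (a). For the other term, note that $(\Sigma^{1/2}g)(\ell')=\langle m_{\ell'},g\rangle$. If $g\ne0$, take $G=\chi\cdot\langle\cdot-m_\ell,\ g/|g|\rangle$. This $G$ is admissible because the support of $\chi$ lies within distance $L$ of $m_\ell$.

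(d) If $\Sigma\preceq\kappa\Sigma'$, then $\Sigma^{1/2}=A\Sigma'^{1/2}$ for a matrix $A$ of operator norm at most $\sqrt\kappa$. So $f_x(g)=f'_x(A^\top g)$, where $f_x'$ is formed from $\Sigma'$. Apply Lemma 1 to $f_x'$ and take Gaussian expectations. This gives $\mathcal K(\Sigma)\preceq C\kappa^C\mathcal K(\Sigma')$, and the claim follows. ∎

## Appendix B: Solving the Recursion for a Fixed Model

*Proof of Theorem 10.* The vectors in the lists do not depend on $\sigma$. Their prices are continuous, piecewise linear functions of $\sigma$ with integer coefficients. In $\mathcal S_r$ the prices are nonnegative at $\sigma=0$ and have slope at most $-1$. So each of them has a single zero, which is rational. It follows that $\sigma_r$ is rational and is attained. Identifiability and (2) give $\sigma_r\le\sigma_1\le w-1$.

For a list $\mathcal A$, put $\langle\mathcal A\rangle=\sum_{(\varphi,p)\in\mathcal A}N^{-p}\varphi\varphi^\top$. Write $\asymp$ for two-sided semidefinite inequalities with constants independent of $N$. We claim that for $\lambda=N^\sigma$ and $t\le r$,
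$$\Sigma_t\asymp\langle\mathcal S_t\rangle\qquad\text{and}\qquad Q(\Sigma_t)\asymp\langle\mathcal P_t\rangle. \tag{15}$$
The first relation holds at $t=0$. The second relation at time $t$ implies the first at time $t+1$, by expanding the tensor power in $\Phi$. It remains to deduce the second relation from the first.

By Lemma 2(d), we may replace $\Sigma_t$ by $\Sigma=C_0\langle\mathcal S_t\rangle$, where $C_0$ is a large constant. For large $N$, the cells of $\Sigma$ are then the joint level sets of the vectors of price at most $0$.

Every $(\varphi,p)\in\mathcal S_t$ satisfies $\|\varphi\|_\Sigma=O(N^{p^+/2})$. For $p\le0$, this holds because $\varphi$ is constant on cells. For $p>0$, it follows from $[\varphi]_\Sigma\le N^{p/2}$ and Lemma 2(c). By Lemma 2(a,b), every $(\varphi,p)\in\mathcal P_t$ then has $\|\varphi\|_\Sigma=O(N^{p/2})$. This says that $\langle\mathcal P_t\rangle\preceq O(1)\,Q(\Sigma)$.

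For the reverse inequality, realize $\Sigma$ as the Gram matrix of the points $m_\ell$ with coordinates $\sqrt{C_0}\,N^{-p/2}\varphi(\ell)$, indexed by $(\varphi,p)\in\mathcal S_t$. Let $g$ be standard Gaussian in this space. On each cell, $e^{\iota\langle g,m_\ell\rangle}$ is a constant of modulus one times $e^{\iota x(\ell)}$, where
$$x=\sqrt{C_0}\sum_{(\varphi,p)\in\mathcal S_t:\ p>0}g_{(\varphi,p)}\,N^{-p/2}\varphi .$$

The divided differences of $s\mapsto e^{\iota s}$ have modulus at most $1$. By Newton interpolation, the vector $e^{\iota x}$ equals a polynomial in $x$ of degree at most $L-1$, with coefficients $O((1+|g|)^L)$. Each cell indicator is a fixed linear combination of products of at most $L-1$ vectors of price at most $0$.

Hence $(e^{\iota\langle g,m_\ell\rangle})_\ell$ is a linear combination of the vectors $N^{-p/2}\varphi$, $(\varphi,p)\in\mathcal P_t$, with coefficients bounded by a fixed polynomial in $|g|$. Taking expectations gives $\mathcal K(\Sigma)\preceq O(1)\langle\mathcal P_t\rangle$. Also $I/N\preceq\langle\mathcal P_t\rangle$. This proves (15).

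Now take $\sigma=\sigma_r$. Every pair of clusters is separated by a vector of price at most $0$ in $\mathcal S_r$. Some pair is separated by no vector of negative price. For $\sigma_r>0$ this follows from minimality and continuity, and for $\sigma_r=0$ there are no negative prices. By (15), the least distance between the points of $\Sigma_r$ is therefore $\Theta(1)$ at $\lambda=N^{\sigma_r}$.

Finally, write $\Sigma_t(\lambda)$ to show the dependence on $\lambda$. There is a constant $c>0$ such that
$$\Sigma_t(\kappa\lambda)\succeq c\kappa\,\Sigma_t(\lambda)\qquad\text{for all }\lambda>0,\ \kappa\ge1/c\text{ and }t .$$
This follows by induction on $t$, since by Lemma 2(d), $\Sigma'\succeq\Sigma$ implies $\Phi(Q(\Sigma'))\succeq c\,\Phi(Q(\Sigma))$.

So, for a large constant $\kappa$, the matrix $\Sigma_r(\lambda)$ is separating when $\lambda\ge\kappa N^{\sigma_r}$, and is not separating when $\lambda\le N^{\sigma_r}/\kappa$. Thus $\lambda_r=\Theta(N^{\sigma_r})$, and Theorem 9 completes the proof. ∎

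## References

- [ABM] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023.
- [ACSTa] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.
- [ACSTb] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. arXiv:2203.06870.
- [BCO] L. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783.
- [BHM] S. Banerjee, N. Hegde, L. Massoulié. The price of privacy in untrusted recommendation engines. arXiv:1207.3269.
- [BS] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. arXiv:1504.04686.
- [CMW] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT 2020.
- [DF] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. arXiv:1911.04014.
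- [DFHPRR] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
- [DH] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
- [DJW] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. arXiv:1604.02390.
- [DR] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. arXiv:1902.00582.
- [FPV] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. arXiv:1311.4821.
- [JMR] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. arXiv:1907.00813.
- [KLNRS] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.
- [Naz] F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. Algebra i Analiz 5, 1993.
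- [RR] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.
- [SER] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.
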